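# Feasible Pairs for Feedback Systems of Evolution Hemivariational Inequalities: A Proof without Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Ceng, Liu, Yao and Yao that a feedback control system governed by two evolution hemivariational inequalities has a feasible pair in the mild sense. The hypotheses are theirs: compact semigroups, a time-measurable locally Lipschitz potential that splits additively in the two states, linear growth, and the Cesari property of the feedback. The proof consists of one explicit Euler scheme and one passage to the limit. It uses no fixed point theorem, no measurable selection theorem and no equicontinuity argument. We also give a counterexample to their statement on minimizing two costs simultaneously, and prove that under its hypotheses every positively weighted sum of the costs attains its infimum.

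*2020 Mathematics Subject Classification.* 49J27, 49J52, 34G25, 93B52.

*Keywords.* Feedback control, Evolution hemivariational inequalities, Feasible pairs, Euler scheme, Cesari property.

## 1. Introduction

Hemivariational inequalities describe mechanical and thermal laws that derive from nonsmooth, nonconvex potentials [12]. When the admissible controls depend on the current state, even the existence of an admissible state-control pair requires proof. Li and Yong [10] studied feedback problems for semilinear evolution equations. Huang, Liu and Zeng [8] treated a single hemivariational inequality, and Lu, Liu and Zhao [11] allowed delays. Ceng, Liu, Yao and Yao [3] extended the results of [8] to the following system.

Let $I=[0,T]$. For $i=1,2$, let $A_i$ generate a $C_0$-semigroup $T_i(\cdot)$ on a real separable Hilbert space $V_i$. Let $U_i$ be a reflexive Banach space, not necessarily separable, and let $B_i:U_i\to V_i$ be bounded and linear. Put $V=V_1\times V_2$. The data also include a potential $J:I\times V\to\mathbb R$ and multimaps $\mathcal U_i$ from $I\times V$ to the nonempty subsets of $U_i$. One seeks $x=(x_1,x_2)$ and $u=(u_1,u_2)$ such that, for $i=1,2$ and a.e. $t\in I$,

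$$
\begin{cases}
\langle -x_i'(t)+A_ix_i(t)+B_iu_i(t),v_i\rangle+J_i^\circ(t,x(t);v_i)\ge0\quad\text{for all } v_i\in V_i,\\
u_i(t)\in\mathcal U_i(t,x(t)),\qquad x_i(0)=x_i^0 .
\end{cases}\tag{1}
$$

Here $J_i^\circ$ is Clarke's directional derivative in $x_i$. The main result of [3], Theorem 3.14, states that (1) has a mild solution under the compactness, regularity, splitting, growth and Cesari conditions listed in Section 3. Our purpose is to prove this theorem directly, under the same conditions.

The proof in [3] has two layers. The inclusion with a prescribed control is first solved by a multivalued Leray–Schauder alternative, after a study of the superposition multimap and an Arzelà–Ascoli argument. That result is then applied on each interval of a partition, and a further limit gives the feasible pair. Related inclusions are also solved by fixed point theorems on weakly compact sets of selections; see [1, 9] for recent examples. That method needs an a priori bound, a compactness argument and a closure argument. It also needs the fixed point theorem itself, and selections along every trajectory under consideration.

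Our proof keeps the bound, the compactness and the closure, and dispenses with the last two requirements. It rests on three choices.

* We freeze the state in the subdifferential as well as in the feedback. Each step is then an explicit integral. Selections are needed only at a constant state, where the Hahn–Banach theorem supplies them.
* We prove convergence of the states at one time only, which is all that the closure argument uses.
* We sample the feedback where its growth bound is almost smallest. This gives a common $L^2$ majorant, and it also repairs an estimate in [3] (Remark 3.5).

The ingredients are classical, and the contribution lies in their arrangement. Euler's method for inclusions is standard [2]; a frozen-state scheme in Hilbert space appears, for instance, in Donchev [7]. Piecewise constant controls combined with Mazur's lemma and the Cesari property are taken from [10, 8, 3]. Lemma 3.1 uses the Hahn–Banach argument familiar from generalized gradients of integral functionals [5, Section 2.7]. Lemma 3.2 is a pointwise form of a known compactness property [10], proved by the usual device of splitting off a compact factor of the semigroup [13].

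Section 2 fixes the notation, Section 3 proves the existence of feasible pairs, and Section 4 deals with optimal pairs.

## 2. Preliminaries and Physical Models

For a locally Lipschitz function $h$ on a Hilbert space, put

$$
h^\circ(x;v)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{h(y+\lambda v)-h(y)}{\lambda},\qquad
\partial h(x)=\{\zeta:\langle\zeta,v\rangle\le h^\circ(x;v)\ \text{for all }v\}.
$$

The function $h^\circ(x;\cdot)$ is sublinear and equals $\max_{\zeta\in\partial h(x)}\langle\zeta,\cdot\rangle$ [5, Section 2.1]. Applying these definitions to $J$ as a function of $x_i$ alone gives $J_i^\circ$ and $\partial_iJ$.

Give $V$ the product Hilbert structure and $U=U_1\times U_2$ the sum norm. Write $\mathcal U=\mathcal U_1\times\mathcal U_2$ and

$$
p(t,x;v)=J_1^\circ(t,x;v_1)+J_2^\circ(t,x;v_2),\qquad G(t,x)=\partial_1J(t,x)\times\partial_2J(t,x).
$$

Then $f\in G(t,x)$ if and only if $\langle f,v\rangle\le p(t,x;v)$ for all $v\in V$.

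Let $S(t)=T_1(t)\oplus T_2(t)$, let $Z=V\times U$ with the maximum norm, and define $Q:Z\to V$ by $Q(f,u)=f+(B_1u_1,B_2u_2)$. Each $w\in L^2(I,Z)$ determines the continuous trajectory

$$
x_w(t)=S(t)x^0+\int_0^tS(t-s)Qw(s)\,ds .
$$

With $M=\sup_{t\in I}\|S(t)\|$ and $N=M\|Q\|$, the semigroup law gives

$$
\|x_w(t)-S(t-r)x_w(r)\|\le N\int_r^t\|w(s)\|\,ds,\qquad 0\le r\le t\le T. \tag{2}
$$

As in [3], system (1) is understood in the following mild sense.

**Definition 2.1.** A pair $(x,u)$ is *feasible* if $x=x_w$ for some $w=(f,u)\in L^2(I,Z)$ such that

$$
f(t)\in G(t,x(t)),\qquad u(t)\in\mathcal U(t,x(t))\qquad\text{for a.e. }t\in I.
$$

We shall use the following textbook fact. It combines the reflexivity of $L^2(I,Z)$ [6, Chapter IV], Mazur's lemma, and passage to an a.e. convergent subsequence.

**Lemma 2.2.** *Every bounded sequence in $L^2(I,Z)$ has a weakly convergent subsequence. If $w_n\rightharpoonup w$ in $L^2(I,Z)$, there are $\tilde w_m\in\operatorname{co}\{w_n:n\ge m\}$ such that $\tilde w_m(t)\to w(t)$ in $Z$ for a.e. $t$.*

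A typical model is a pair of heated rods coupled through the feedback (cf. [3, Section 2]). There $V_i=L^2(0,\pi)$, $A_i$ is the Dirichlet Laplacian, and $J(t,x)=\sum_i\int_0^\pi j_i(x_i(y))\,dy$ with $|j_i(r)-j_i(s)|\le c(1+|r|+|s|)|r-s|$. Conditions (HT) and (HJ1)–(HJ4) below hold for this model.

## 3. The Existence of Feasible Pairs

We impose the conditions of [3], for $i=1,2$. The symbol $O_\delta$ denotes an open ball of radius $\delta$.

**(HT)** $T_i(t)$ is compact for every $t>0$.

**(HJ1)** $J(\cdot,x)$ is Lebesgue measurable for every $x\in V$.

**(HJ2)** $J(t,\cdot)$ is locally Lipschitz on $V$ for a.e. $t$.

**(HJ3)** For a.e. $t$, all $x\in V$ and all $\zeta\in\partial_iJ(t,x)$, one has $\|\zeta\|\le\phi_i(t)+L_i\|x\|$.

**(HJ4)** For a.e. $t$ and all $x,y\in V$, one has $J(t,x_1,x_2)+J(t,y_1,y_2)=J(t,x_1,y_2)+J(t,y_1,x_2)$.

**(U1)** For all $(t,x)\in I\times V$ and all $z\in\mathcal U_i(t,x)$, one has $\|z\|\le\phi_i^1(t)+L_i^1\|x\|$.

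**(U2)** For a.e. $t$ and all $x\in V$, the Cesari property holds, with balls taken in $I\times V$:

$$
\bigcap_{\delta>0}\overline{\operatorname{co}}\;\mathcal U_i(O_\delta(t,x))=\mathcal U_i(t,x).
$$

Here $\phi_i,\phi_i^1:I\to[0,\infty)$ are square integrable and $L_i,L_i^1$ are positive constants. Growth bounds in terms of $\|x_i\|$ are a special case.

Setting $J(t,\cdot)=0$ for $t$ in a null set, we may assume that (HJ2)–(HJ4) hold for every $t$. Put $a=\sum_i(\phi_i+\phi_i^1)$ and $b=\sum_i(L_i+L_i^1)$. Then

$$
\text{every element of } G(t,x) \text{ or of }\mathcal U(t,x)\text{ has norm at most } a(t)+b\|x\|. \tag{3}
$$

**Lemma 3.1.** *Assume (HJ1)–(HJ4). Then $p(t,x;v)$ is upper semicontinuous in $x$. For each $\xi\in V$ there is $g_\xi\in L^2(I,V)$ with $g_\xi(t)\in G(t,\xi)$ for a.e. $t$.*

*Proof.* By (HJ4), the quotient below does not depend on $y_2$. Hence

$$
J_1^\circ(t,x;v_1)=\inf_{m\ge1}\ \sup_{\|y-x\|<1/m,\ 0<\lambda<1/m}\frac{J(t,y_1+\lambda v_1,y_2)-J(t,y_1,y_2)}{\lambda}.
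$$

Being an upper limit as $y\to x$, this is upper semicontinuous in $x$. It is measurable in $t$, since by continuity each supremum may be taken over a fixed countable dense set of pairs $(y,\lambda)$. The same holds for $J_2^\circ$, and hence for $p$.

By (HJ3), the sublinear function $p(t,\xi;\cdot)$ is Lipschitz with constant $\alpha(t)=\sum_i(\phi_i(t)+L_i\|\xi\|)$. Thus

$$
P(v)=\int_Ip(t,\xi;v(t))\,dt
$$

is a well-defined sublinear functional on $L^2(I,V)$, and $P(v)\le\|\alpha\|_{L^2}\|v\|_{L^2}$. The Hahn–Banach and Riesz theorems give $g_\xi\in L^2(I,V)$ with $\int_I\langle g_\xi,v\rangle\,dt\le P(v)$ for all $v$.

Fix $e\in V$. Taking $v=\chi_E\,e$ for all measurable $E\subset I$ gives $\langle g_\xi(t),e\rangle\le p(t,\xi;e)$ a.e. Outside one null set this holds for a countable dense set of vectors $e$, and then for all $e$ by continuity. ∎

**Lemma 3.2.** *Assume (HT). If $w_n\rightharpoonup w$ in $L^2(I,Z)$ and $t_n\to t>0$ in $I$, then $x_{w_n}(t_n)\to x_w(t)$ in norm.*

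*Proof.* Let $0<\varepsilon<t/2$ and $r=t-2\varepsilon$. The map $w\mapsto x_w(r)$ is affine and continuous, so $x_{w_n}(r)\rightharpoonup x_w(r)$. Since $S(\varepsilon)$ is compact and $S$ is strongly continuous,

$$
S(t_n-r)x_{w_n}(r)=S(t_n-r-\varepsilon)\,S(\varepsilon)x_{w_n}(r)\longrightarrow S(t-r)x_w(r)
$$

in norm. By (2) and the Cauchy–Schwarz inequality,

$$
\limsup_n\|x_{w_n}(t_n)-x_w(t)\|\le2N\sqrt{2\varepsilon}\,\sup_n\|w_n\|_{L^2}.
$$

Let $\varepsilon\to0$. ∎

We can now prove the main result.

**Theorem 3.3** ([3, Theorem 3.14]). *Under (HT), (HJ1)–(HJ4), (U1) and (U2), system (1) has a feasible pair for every $x^0\in V$.*

*Proof.* **Step 1. The scheme.** Fix $n$, and put $t_k=kT/n$ and $I_k=[t_k,t_{k+1})$ for $0\le k<n$. Choose $s_k\in I_k$ with $a(s_k)\le1+\inf_{I_k}a$.

We define $w_n=(f_n,u_n)\in L^2(I,Z)$ on $I_0,I_1,\dots$ in turn. The point $\xi_k=x_{w_n}(t_k)$ depends only on the values of $w_n$ before time $t_k$. Pick any $z_k\in\mathcal U(s_k,\xi_k)$ and set

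$$
w_n(t)=(g_{\xi_k}(t),z_k),\qquad t\in I_k,
$$

with $g_{\xi_k}$ from Lemma 3.1. For $t\in I_k$ write $\tau_n(t)=t_k$, $\sigma_n(t)=s_k$ and $y_n(t)=x_{w_n}(\tau_n(t))$. Then, for a.e. $t$,

$$
f_n(t)\in G(t,y_n(t)),\qquad u_n(t)\in\mathcal U(\sigma_n(t),y_n(t)), \tag{4}
$$

$$
\tau_n(t)\le t,\qquad a(\sigma_n(t))\le1+a(t),\qquad \tau_n(t)\to t,\qquad\sigma_n(t)\to t. \tag{5}
$$

**Step 2. The bound.** By (3)–(5), and by (2) with $r=0$, for a.e. $t$,

$$
\|w_n(t)\|\le1+a(t)+b\|y_n(t)\|\le1+a(t)+bM\|x^0\|+bN\int_0^t\|w_n(s)\|\,ds .
$$

Gronwall's inequality bounds the last integral uniformly in $n$ and $t$. Hence $\|w_n(t)\|\le a(t)+C$ a.e., with $C$ independent of $n$. Passing to a subsequence, we have $w_n\rightharpoonup w=(f,u)$ in $L^2(I,Z)$. Put $x=x_w$.

**Step 3. The limit.** Take $\tilde w_m$ from Lemma 2.2. Fix $t\in(0,T)$ at which (U2), (4) and (5) hold and $\tilde w_m(t)\to w(t)$. Almost every $t$ qualifies. Then

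$$
w(t)\in\overline{\operatorname{co}}\,\{w_n(t):n\ge m\}\quad\text{for every }m, \tag{6}
$$

and $y_n(t)\to x(t)$ by Lemma 3.2. For every $v\in V$, relations (6) and (4) and Lemma 3.1 give

$$
\langle f(t),v\rangle\le\limsup_n\langle f_n(t),v\rangle\le\limsup_np(t,y_n(t);v)\le p(t,x(t);v).
$$

Thus $f(t)\in G(t,x(t))$.

For each $\delta>0$, the point $(\sigma_n(t),y_n(t))$ lies in $O_\delta(t,x(t))$ for all large $n$. By (4) and (6), $u_i(t)\in\overline{\operatorname{co}}\;\mathcal U_i(O_\delta(t,x(t)))$. Condition (U2) now gives $u_i(t)\in\mathcal U_i(t,x(t))$ for $i=1,2$. Therefore $(x,u)$ is feasible. ∎

**Remark 3.4.** Given $u\in L^2(I,U)$, run the same proof with $u_n=u$ and $a=\phi_1+\phi_2+\|u(\cdot)\|$, omitting the feedback. This yields a mild solution for the prescribed control $u$, which is [3, Theorem 3.11]. The fixed point layer of [3] is thus a by-product of the scheme.

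**Remark 3.5.** In [3] the feedback is sampled at the left endpoints $t_k$, and the resulting controls are asserted to be bounded in $L^2$. This can fail. Take $T=1$, $U_1=\mathbb R$ and $\mathcal U_1(t,x)=\{\phi(t)\}$, where $\phi(1/n)=n$ for $n\ge1$ and $\phi=0$ elsewhere. Then (U1) and (U2) hold. But for $n\ge2$ the $n$th control equals $n$ on $[1/n,2/n)$, so its $L^2$ norm is at least $\sqrt n$. The choice of $s_k$ in Step 1 removes this difficulty.

## 4. Existence of Optimal State-Control Pairs

For $i=1,2$, consider the costs

$$
\varphi_i(x,u)=\int_I\ell_i(t,x_i(t),u_i(t))\,dt
$$

and the sets

$$
\mathcal E_i(t,x)=\{(\eta,\zeta,z)\in\mathbb R\times\partial_iJ(t,x)\times\mathcal U_i(t,x):\ \eta\ge\ell_i(t,x_i,z)\}.
$$

We assume the following.

**(C1)** $\ell_i:I\times V_i\times U_i\to\mathbb R\cup\{+\infty\}$ is Borel measurable and bounded below.

**(C2)** For a.e. $t$ and all $x\in V$, one has $\bigcap_{\delta>0}\overline{\operatorname{co}}\,\mathcal E_i(t,O_\delta(x))=\mathcal E_i(t,x)$.

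Theorem 4.1 of [3] assumes these conditions, those of Theorem 3.3, and lower semicontinuity of $\ell_i(t,\cdot,\cdot)$. It asserts that a single feasible pair minimizes both $\varphi_1$ and $\varphi_2$. That assertion is false.

**Example 4.1.** Take $T=1$, $V_i=U_i=\mathbb R$, $A_i=0$, $B_i=1$, $J=0$ and $x^0=0$. Let $\kappa$ be the nearest-point map of $\mathbb R$ onto $[0,1]$, and put

$$
\mathcal U_1=[0,1],\qquad\mathcal U_2(t,x)=\{\kappa(x_1)\},\qquad\ell_1=|1-u_1|,\qquad\ell_2=|u_2|.
$$

The feedbacks are bounded and continuous with compact convex values, and the costs are convex and continuous. All the hypotheses therefore hold. The choices $u_1=1$ and $u_1=0$ show that both infima are $0$. However, $\varphi_1=0$ forces $x_1(t)=t$ and $u_2(t)=t$ a.e., so that $\varphi_2=1/2$.

The argument in [3] starts from a sequence that is minimizing for both costs, and such a sequence need not exist. The following corrected statement comes from Section 3 and Cesari's lower closure argument [4], which is also the method of [3].

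**Theorem 4.2.** *Assume (C1), (C2) and the hypotheses of Theorem 3.3. Let $(x_n,u_n)$ be feasible pairs with $\varphi_i(x_n,u_n)\to c_i\in\mathbb R\cup\{+\infty\}$ for $i=1,2$. Then some feasible pair satisfies $\varphi_1\le c_1$ and $\varphi_2\le c_2$. Consequently:*

1. *each of $\varphi_1$, $\varphi_2$ and $\lambda_1\varphi_1+\lambda_2\varphi_2$, where $\lambda_1,\lambda_2>0$, attains its infimum over the feasible pairs;*
2. *the two costs have a common minimizer if and only if they have a common minimizing sequence.*

*Proof.* Discarding finitely many terms, we may assume that $\varphi_i(x_n,u_n)<\infty$ for all $n$ whenever $c_i<\infty$. Write $x_n=x_{w_n}$ with $w_n=(f_n,u_n)$ as in Definition 2.1. Then (4) and (5) hold with $\tau_n(t)=\sigma_n(t)=t$, so Steps 2 and 3 apply. Along a subsequence they give a feasible pair $(x,u)$, with $w=(f,u)$, such that

$$
x_n(t)\to x(t),\qquad \tilde w_m(t)=\sum_{n\ge m}\alpha_{mn}w_n(t)\to w(t)\qquad\text{for a.e. }t,
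$$

where the sums are finite convex combinations.

Fix $i$ with $c_i<\infty$, and put

$$
h_n(t)=\ell_i(t,x_{n,i}(t),u_{n,i}(t)),\qquad h(t)=\liminf_m\sum_{n\ge m}\alpha_{mn}h_n(t).
$$

By (C1) and Fatou's lemma, $\int_Ih\,dt\le c_i$, and $h$ is finite a.e. For a.e. $t$ and each $\delta>0$, the triple $(h_n(t),f_{n,i}(t),u_{n,i}(t))$ belongs to $\mathcal E_i(t,O_\delta(x(t)))$ for all large $n$. Form the convex combinations, and let $m\to\infty$ along a subsequence realizing $h(t)$. This gives

$$
(h(t),f_i(t),u_i(t))\in\overline{\operatorname{co}}\,\mathcal E_i(t,O_\delta(x(t))).
$$

By (C2), $\ell_i(t,x_i(t),u_i(t))\le h(t)$ a.e. Hence $\varphi_i(x,u)\le c_i$.

Feasible pairs exist by Theorem 3.3. To obtain assertions 1 and 2, apply the result just proved to a minimizing sequence, after passing to a subsequence along which both costs converge in $\mathbb R\cup\{+\infty\}$. The remaining implication in assertion 2 follows by taking a constant sequence. ∎

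**Remark 4.3.** Assertion 2 identifies exactly when the conclusion of [3, Theorem 4.1] holds. Under the hypotheses of Theorem 4.2, if some feasible pair has both costs finite, then assertion 1 with $\lambda_1=\lambda_2=1$ provides a Pareto optimal pair.
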